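# Mode-parallel (H-)Tucker approximation from few entries: geometric convergence and the optimal number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform fiber sampling lets all the nodes of a dimension tree be processed at once, but the fibers of the upper nodes are exponentially long in the order $d$. Sequential methods avoid this cost by using the lower nodes to decide what to read next. We determine how much of this sequential structure is necessary when the row spaces of the matricizations have low coherence.

Our algorithms work in rounds, and all the entries of a round are requested together. For every binary tree we give a scheme in which all nodes sample in parallel and each round reads polynomially many entries. Its error contracts by a prescribed factor per round until it is quasi-optimal, with no dependence on condition numbers. We prove that this rate is optimal for tensor trains.

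For every tree and every $R$, we also give nearly matching upper and lower bounds on the number of entries needed for a quasi-optimal approximation in $R$ rounds. Up to polynomial factors, this number is $\exp\Theta(d^{1/R})$ for the balanced H-Tucker format and $\exp\Theta(d/R)$ for tensor trains.

## 1. Introduction

Low-rank formats are a standard way of storing arrays with many indices. The Tucker format [21] writes a tensor $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ of order $d$ as a smaller core multiplied by one matrix per mode. The H-Tucker format [8, 11] decomposes the core along a dimension tree, and the tensor train (TT) format corresponds to a linear tree.

For large $d$, the tensor is usually available only through a routine that evaluates its entries. Two costs then matter: the number of entries read, and the number of times an algorithm must wait for answers before making its next requests. We call a batch of simultaneous requests a *round*.

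Randomized H-Tucker algorithms with error bounds are available when the whole tensor can be sketched; see, e.g., [3, 14]. Iannacito, Portaro, Palitta, Arlandini, and Brandoni [12] instead compute every basis from uniformly sampled fibers, so that all nodes can work in parallel. They prove a Tucker error bound in terms of the coherence of the right singular vectors, and leave the H-Tucker analysis open. Their upper fibers have length $n^{d/2}$, and their last step reads all of $\mathcal X$.

Methods that read few entries usually visit the nodes in sequence. This is the case for cross approximation [2, 17], whose error bounds depend on the quality of the selected indices [18, 19]. It is also the case for the leaves-to-root methods in [10, 16]. The bound in [10] assumes that certain empirical subspaces are accurate, and it grows exponentially with the depth of the tree. Parallel sampling schemes were proposed in [7, 9], but we know of no convergence guarantee for them. For matrices, a gap between passive and adaptive sampling under one-sided incoherence was shown in [13]. To our knowledge, no trade-off between rounds and entries was known for hierarchical formats.

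In this paper we establish this trade-off. We need low coherence only for the dominant row spaces. The column spaces, the trailing singular vectors, and the singular values are unrestricted.

Our first result is a parallel iteration for any binary tree (Theorem 3.2). Given $\gamma\le 1/2$, each round reads a number of entries polynomial in $d$, $n$, the coherence, and $1/\gamma$. After $R$ rounds the error is $\gamma^R\|\mathcal X\|_F$ plus a quasi-optimal term. The key fact is that the bases of *any* current approximation reveal where its unknown residual is concentrated.

Our second result removes the term $\gamma^R\|\mathcal X\|_F$ and finds the price of doing so. That price is a combinatorial *width* of the tree, up to polynomial factors and a change of the rank $r$ into $r-O(\sqrt r)$ in the lower bound (Corollary 5.3). The lower bound covers all randomized algorithms. For fixed $n$ and $r$, the widths of the standard trees are as follows.

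| Tree | One round | $R$ rounds, $2\le R\le d$ | Rounds for polynomial cost |
|---|---|---|---|
| Tucker | $n^d$ | $\max\{n,r^d\}$ | not attainable |
| Balanced | $n^{d/2}$ | $\exp\Theta(d^{1/R})$ | $(1+o(1))\log d/\log\log d$ |
| Linear (TT) | $n^{d-1}$ | $\exp\Theta(d/R)$ | $\Theta(d/\log d)$ |

For tensor trains we also settle the dependence on the accuracy. With a budget of $Q\ge\mathrm{poly}(d)$ entries, the number of rounds needed to reach relative error $\varepsilon$ is
$$\Theta\Big(1+\frac{\min\{d,\log(1/\varepsilon)\}}{\log Q}\Big).$$

The paper is organized as follows. Section 2 collects notation and background. Section 3 presents the parallel iteration (section 3.1) and its error bounds (section 3.2). Section 4 does the same for an algorithm with a fixed number of rounds. Section 5 proves the lower bounds, and section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

Calligraphic letters denote tensors of order $d\ge3$ with all mode sizes equal to $n$. The target rank is $r\le n$. We write $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the Frobenius or Euclidean norm.

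For $x\in[n]^d$ and $t\subseteq[d]$, the restriction of $x$ to $t$ is $x_t$. The matricization $X^{(t)}$ has size $n^{|t|}\times n^{d-|t|}$, with rows indexed by $x_t$. In particular, $X^{([d])}=\mathrm{vec}(\mathcal X)$. Arithmetic is exact throughout.

### 2.2. Tensor basics

**Definition 2.1.** A *dimension tree* $\mathbb T$ has root $[d]$ and leaves $\{1\},\dots,\{d\}$. Each internal node is the disjoint union of at least two children. A tensor has *hierarchical rank at most $r$* if $\operatorname{rank}X^{(t)}\le r$ for all $t\in\mathbb T$.

There are fewer than $2d$ nodes, and we number the modes so that every node is an interval. The *Tucker tree* has one internal node. The *balanced tree* is the complete binary tree, for $d$ a power of two. The *linear tree* has internal nodes $[2],\dots,[d]$.

*Nested bases* are built from the leaves upward. Set $W_t=I_n$ at a leaf. At an internal node, let $W_t$ be the Kronecker product of the matrices $U_u$ of its children. For $t\ne[d]$, set $U_t=W_tG_t$, where $G_t$ has $r$ orthonormal columns. A tensor is *built on* these bases if its vectorization lies in $\operatorname{Range}(W_{[d]})$.

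The projectors $P_t=U_tU_t^T$ and $\Pi_t=W_tW_t^T$ act on the modes in $t$. For every $\mathcal Y$ they satisfy the standard inequality
$$\|(I-\Pi_t)\mathcal Y\|^2\le\sum_{u\subsetneq t}\|(\Pi_u-P_u)\mathcal Y\|^2. \tag{2.1}$$
It follows by induction from $I-\Pi_t\preceq\sum_{u\text{ child of }t}(I-P_u)$ and $I-P_u=(I-\Pi_u)+(\Pi_u-P_u)$.

**Definition 2.2.** Let $M\ge1$. A matrix $V$ with $N$ rows and orthonormal columns has *coherence at most $M$* if $\|V(y,:)\|^2\le M/N$ for all $y$. For $t\ne[d]$, let
$$\eta_t(\mathcal X)=\min_V\|X^{(t)}(I-VV^T)\|,\qquad \eta(\mathcal X)^2=\sum_{t\ne[d]}\eta_t(\mathcal X)^2,$$
where $V$ has at most $r$ columns and coherence at most $M$. Let $\mathfrak C(r,M)$ be the set of tensors with $\eta(\mathcal X)=0$.

The parameter $M$ corresponds to $M_1$ in [12]. The coherence condition is equivalent to $v(y)^2\le M\|v\|^2/N$ for all $v\in\operatorname{Range}(V)$ and all $y$, so it passes to subspaces.

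Let $\mathcal X^\star$ be a best approximation of hierarchical rank at most $r$, and consider the following hypothesis.

**(H)** For every $t\ne[d]$, the $r$ dominant right singular vectors of $X^{(t)}$ have coherence at most $M$.

Under (H) we have $\eta_t(\mathcal X)\le\|\mathcal X-\mathcal X^\star\|$. Since $\eta_t$ is 1-Lipschitz,
$$\eta(\mathcal X)\le\sqrt{2d}\,\|\mathcal X-\mathcal X^\star\|,\qquad \eta(\mathcal X^\star)\le2\sqrt{2d}\,\|\mathcal X-\mathcal X^\star\|. \tag{2.2}$$

### 2.3. Randomized sampling

An *$R$-round algorithm* requests $R$ batches of entries. Each batch may depend on the algorithm's random choices and on the answers to earlier batches.

A *sampling matrix* $E$ of size $s$ for a distribution $\pi$ has $s$ independent columns $e_y/\sqrt{s\pi(y)}$, with $y\sim\pi$. For uniform $\pi$ we have $\mathbb E\|AE\|^2=\|A\|^2$. We call $E$ *good for $V$* if $V^TEE^TV\succeq I/2$. In that case
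$$\|A\|^2\le2\|AE\|^2\quad\text{whenever }A=AVV^T. \tag{2.3}$$

The matrix Chernoff inequality [20, Theorem 1.1] states the following. If independent positive semidefinite $k\times k$ matrices have spectral norm at most $\rho$ and their expectations add up to $I$, then their sum has an eigenvalue below $1/2$ with probability at most $k(2/e)^{1/(2\rho)}$. Hence, if $V$ has $k$ orthonormal columns and $\|V(y,:)\|^2\le L\pi(y)$ for all $y$,
$$\mathbb P[E\text{ is not good for }V]\le k\,e^{-s/(7L)}. \tag{2.4}$$

Below, $E_t$ is a uniform sampling matrix of size $s$ for the columns of $X^{(t)}$, except that $E_{[d]}=1$. Both of our algorithms compute an estimate $B_t$ of $W_t^TX^{(t)}E_t$. They then take as $G_t$ its $r$ dominant left singular vectors.

**Lemma 2.3.** Let $\mathcal Y$ be any tensor, let $V$ attain $\eta_t(\mathcal Y)$, and let $E_t$ be good for $V$. Then
$$\|(\Pi_t-P_t)\mathcal Y\|^2\le\eta_t(\mathcal Y)^2+16\|Y^{(t)}(I-VV^T)E_t\|^2+16\|B_t-W_t^TY^{(t)}E_t\|^2.$$

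*Proof.* Put $A=W_t^TY^{(t)}VV^T$. The left side is at most $\eta_t(\mathcal Y)^2+\|(I-G_tG_t^T)A\|^2$. Since $AE_t$ has rank at most $r$, we have $\|(I-G_tG_t^T)B_t\|\le\|B_t-AE_t\|$. By (2.3) and the triangle inequality,
$$\|(I-G_tG_t^T)A\|^2\le2\|(I-G_tG_t^T)AE_t\|^2\le8\|B_t-AE_t\|^2.$$
Adding and subtracting $W_t^TY^{(t)}E_t$ gives the result. ∎

## 3. The H-Tucker decomposition by parallel refinement

In this section the tree is binary. We set $D=\max\{n,r^2\}$, so every $W_t$ has at most $D$ columns.

### 3.1. Residual-sampled H-Tucker

For matrices, repeated sampling in proportion to the squared residual reduces the error geometrically [6]. Computing those probabilities requires a pass over all the data, which we cannot afford. We replace them with probabilities that depend only on the bases $\widehat W_t$ of the current approximation $\widehat{\mathcal X}$:
$$\omega(x)=\sum_{t\in\mathbb T}\frac{\|\widehat W_t(x_t,:)\|^2}{n^{d-|t|}},\qquad \pi(x)=\frac{\omega(x)}{\sum_{x'}\omega(x')}. \tag{3.1}$$
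The denominator is at most $2dD$, and the leaves make $\pi$ positive everywhere. We write $\pi_t$ for the marginal distribution of $x_t$.

**Algorithm 1** (parallel refinement). Input: $\mathcal X$, $\mathbb T$, $r$, $R$, sample sizes $s,m$, and a cutoff $\Lambda$. Start from $\widehat{\mathcal X}=0$ and arbitrary nested bases. Repeat the following steps $R$ times.

1. Define $\pi$ by (3.1).
2. For all nodes $t$, independently and in parallel, draw $E_t$ and independent rows $y_1,\dots,y_m\sim\pi_t$. Read the entries of $\mathcal X$ needed to form these rows of $\Delta_t=(X^{(t)}-\widehat X^{(t)})E_t$.
3. Without reading further entries, build new nested bases from the leaves upward, using
$$B_t=W_t^T\widehat X^{(t)}E_t+\frac1m\sum_{i:\ \|W_t(y_i,:)\|^2\le\Lambda\pi_t(y_i)}\frac{W_t(y_i,:)^T\Delta_t(y_i,:)}{\pi_t(y_i)}.$$
4. Replace the old bases by the new ones, and set $\mathrm{vec}(\widehat{\mathcal X})=W_{[d]}B_{[d]}$.

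Each repetition is one round, in which every node reads one submatrix of size at most $m\times s$. The function $\omega$ is a sum of squares of H-Tucker tensors. Its marginals are therefore obtained by contractions along the tree, and it can be sampled one index at a time. The products $W_t^T\widehat X^{(t)}E_t$ are contractions as well. The arithmetic cost of a round is thus polynomial in $d,n,m,s$.

### 3.2. Error bounds

We first show that $\pi$ dominates almost all of the squared residual, however small that residual is.

**Lemma 3.1.** Let $\mathcal Y$ have hierarchical rank at most $r$. Let $\widehat{\mathcal X}$ be built on the bases defining $\pi$, and put $\mathcal Z=\mathcal Y-\widehat{\mathcal X}$. For $\beta\in(0,1)$, set $\kappa=32MrdD(18d/\beta)^3$. Then every $A\subseteq[n]^d$ satisfies
$$\sum_{x\in A}\mathcal Z(x)^2\le\big(\beta+\kappa\,\pi(A)\big)\|\mathcal Z\|^2+8\eta(\mathcal Y)^2.$$

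*Proof.* By homogeneity, assume $\|\mathcal Z\|=1$. Put $L=18d/\beta$ and
$$p_u(x_u)=\|Z^{(u)}(x_u,:)\|^2,\qquad \ell_u(x_u)=\|\widehat U_u(x_u,:)\|^2.$$
Let $\lambda_u(x_u)$ denote the squared row norms of an orthonormal basis of $\operatorname{Range}(Z^{(u)})$. Then $p_u$ sums to $1$ and $\lambda_u$ sums to at most $2r$. Call $u$ *flat at $x$* if
$$\mathcal Z(x)^2\le16M\,p_u(x_u)/n^{d-|u|}.$$
The *mass* of a set is the sum of $\mathcal Z(x)^2$ over it. We discard two families of sets of small mass.

First, for $u\ne[d]$, discard the points at which $u$ is not flat and $p_u>L\ell_u$. Let $V$ attain $\eta_u(\mathcal Y)$. Since $(I-\widehat P_u)\widehat{\mathcal X}=0$, we can write $Z^{(u)}=F+H$, where
$$F=(I-\widehat P_u)Y^{(u)}VV^T,\qquad H=\widehat P_uZ^{(u)}+(I-\widehat P_u)Y^{(u)}(I-VV^T).$$

Consider one row $z=f+h$. Its non-flat entries have mass at most $4\|h\|^2$. This is clear if $\|h\|\ge\|z\|$. Otherwise $\|f\|\le2\|z\|$, and coherence gives $f(y)^2\le4M\|z\|^2/n^{d-|u|}$. At a non-flat entry this implies $|f(y)|\le|z(y)|/2$, hence $|z(y)|\le2|h(y)|$.

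Row $x_u$ of $\widehat P_uZ^{(u)}$ has squared norm at most $\ell_u(x_u)$. Over the rows with $p_u>L\ell_u$, these bounds sum to at most $1/L$. The mass discarded for $u$ is therefore at most $8/L+8\eta_u(\mathcal Y)^2$.

Second, for the first child $u$ of each internal node, discard the points with $\lambda_u>rLp_u$. Their mass is at most $2r/(rL)=2/L$. In total, we have discarded mass at most
$$18d/L+8\eta(\mathcal Y)^2=\beta+8\eta(\mathcal Y)^2.$$

Now fix a remaining point $x$. The root is flat at $x$. Move from the root to a flat child for as long as one exists, and let $t$ be the node reached. If $t$ is a leaf, then $\mathcal Z(x)^2\le16M/n^{d-1}\le16M\omega(x)$.

Otherwise neither child $u,v$ of $t$ is flat, so $p_u\le L\ell_u$ and $p_v\le L\ell_v$ at $x$. By the Cauchy–Schwarz inequality, a squared entry in row $x_u$ of $Z^{(u)}$ is at most $\lambda_u(x_u)$ times the squared norm of its column. Summing over the indices outside $t$ gives the first inequality in
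$$p_t(x_t)\le\lambda_u(x_u)p_v(x_v)\le rL\,p_u(x_u)p_v(x_v)\le rL^3\ell_u(x_u)\ell_v(x_v).$$
We have $\ell_u(x_u)\ell_v(x_v)=\|\widehat W_t(x_t,:)\|^2$, and $t$ is flat. In both cases, therefore,
$$\mathcal Z(x)^2\le16MrL^3\omega(x)\le\kappa\pi(x).$$
Summing over $A$ completes the proof. ∎

The lemma shows that the rows removed by the cutoff in step 3 carry little of the residual. This is what allows rows to be sampled before the new bases are known.

**Theorem 3.2.** Let $0<\gamma\le1/2$ and $0<\delta<1$. Put $\beta=\gamma^2/(128d)$, take $\kappa$ from Lemma 3.1, and run Algorithm 1 with
$$\Lambda=\kappa D/\beta,\qquad m=\lceil\Lambda/\beta\rceil,\qquad s=\lceil7M\log(2dRr/\delta)\rceil.$$
Each round reads $O\big(M^2rD^2d^{10}\gamma^{-10}\log(dRr/\delta)\big)$ entries, and the output has hierarchical rank at most $r$. For every $\mathcal X$ and every $\mathcal Y$ of hierarchical rank at most $r$, there is an event $\mathfrak B$ of probability at least $1-\delta$ such that
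$$\Big(\mathbb E\big[1_{\mathfrak B}\|\mathcal X-\widehat{\mathcal X}\|^2\big]\Big)^{1/2}\le\gamma^R\|\mathcal X\|+20\sqrt d\,\big(\|\mathcal X-\mathcal Y\|+\eta(\mathcal Y)\big).$$

*Proof.* A round reads at most $2dms$ entries, which gives the count. Let $\mathfrak B$ be the event that, in every round, each $E_t$ is good for a fixed minimizer defining $\eta_t(\mathcal Y)$. By (2.4), it has probability at least $1-\delta$.

Write $\eta=\eta(\mathcal Y)$ and $\mathcal N=\mathcal X-\mathcal Y$. Consider one round, condition on the previous ones, and put $\mathcal Z=\mathcal Y-\widehat{\mathcal X}$. Fix $t$ and condition also on the samples of its strict descendants. This determines $W_t$ and leaves the distribution of the samples at $t$ unchanged.

Let $J$ be the diagonal projector onto the rows with $\|W_t(y,:)\|^2>\Lambda\pi_t(y)$. These rows have $\pi_t$-measure at most $D/\Lambda$. Lemma 3.1 therefore gives
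$$\|JZ^{(t)}\|^2\le2\beta\|\mathcal Z\|^2+8\eta^2.$$
Given $E_t$, the mean of $B_t-W_t^TY^{(t)}E_t$ is
$$W_t^T\big((I-J)N^{(t)}-JZ^{(t)}\big)E_t.$$
Because of the cutoff, its total variance is at most $(\Lambda/m)\|\Delta_t\|^2\le\beta\|(Z^{(t)}+N^{(t)})E_t\|^2$. Averaging over $E_t$, we obtain
$$\mathbb E\|B_t-W_t^TY^{(t)}E_t\|^2\le4\beta\|\mathcal Z\|^2+2\|\mathcal N\|^2+8\eta^2. \tag{3.2}$$

The next iterate $\widehat{\mathcal X}'$ satisfies
$$\|\mathcal Y-\widehat{\mathcal X}'\|^2=\|(I-\Pi_{[d]})\mathcal Y\|^2+\|B_{[d]}-W_{[d]}^TY^{([d])}\|^2.$$
On the event that this round's matrices $E_t$ are good, apply (2.1) and Lemma 2.3. By (3.2), the expectation restricted to that event is at most
$$17\eta^2+32d\big(4\beta\|\mathcal Z\|^2+2\|\mathcal N\|^2+8\eta^2\big)\le\gamma^2\|\mathcal Z\|^2+d\big(64\|\mathcal N\|^2+262\eta^2\big).$$
Iterating from $\widehat{\mathcal X}=0$ yields
$$\mathbb E\big[1_{\mathfrak B}\|\mathcal Y-\widehat{\mathcal X}\|^2\big]\le\gamma^{2R}\|\mathcal Y\|^2+\tfrac43d\big(64\|\mathcal N\|^2+262\eta^2\big).$$
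Take square roots, then use the triangle inequality and $\|\mathcal Y\|\le\|\mathcal X\|+\|\mathcal N\|$. ∎

Two choices of $\mathcal Y$ are natural. A closest tensor in $\mathfrak C(r,M)$ makes the last term equal to $20\sqrt d\,\mathrm{dist}(\mathcal X,\mathfrak C(r,M))$, so the perturbation may be arbitrary. Under (H), the choice $\mathcal Y=\mathcal X^\star$ and (2.2) bound that term by $70d\,\|\mathcal X-\mathcal X^\star\|$. The algorithm needs no estimate of either quantity.

## 4. Quasi-optimal decompositions in a fixed number of rounds

We now allow any tree and look for a bound without the term $\gamma^R\|\mathcal X\|$. A root with exactly two children is treated separately. Let $\mathbb T^\circ$ be $\mathbb T$ without its root in that case, and $\mathbb T^\circ=\mathbb T$ otherwise.

**Definition 4.1.** Let $\mathbb K$ be a set of nodes closed under taking descendants, and let $t\notin\mathbb K$. The *inputs* of $t$ are the maximal nodes of $\mathbb K$ contained in $t$, together with the leaves in $t$ that are not in $\mathbb K$. They partition $t$. If there are $a$ inputs of the first kind and $b$ of the second, set
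$$\operatorname{vol}(t\mid\mathbb K)=r^an^b.$$
A *schedule* for a node $t_*$ is a chain $\emptyset=\mathbb K_0\subseteq\cdots\subseteq\mathbb K_R=\{t\in\mathbb T:t\subseteq t_*\}$ of such sets. The *width* of $t_*$ is
$$w_R(t_*;n,r)=\min_{\text{schedules}}\ \max_h\ \max_{t\in\mathbb K_h\setminus\mathbb K_{h-1}}\operatorname{vol}(t\mid\mathbb K_{h-1}).$$
The width $w_R(\mathbb T;n,r)$ is the largest width of a maximal node of $\mathbb T^\circ$.

### 4.1. Scheduled (H-)Tucker

The next algorithm is a batched form of the leaves-to-root methods in [10, 16], with least squares problems sampled as in [5]. Take optimal schedules for the maximal nodes of $\mathbb T^\circ$ and merge them. Write $w=w_R(\mathbb T;n,r)$.

**Algorithm 2** (scheduled decomposition). For $h=1,\dots,R$, perform the following steps for the nodes $t\in\mathbb K_h\setminus\mathbb K_{h-1}$.

1. Let $F_t$ be the Kronecker product, over the inputs of $t$, of $U_u$ for inputs $u\in\mathbb K_{h-1}$ and of $I_n$ for the others. It has at most $w$ columns.
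2. Independently and in parallel, draw $E_t$ and a sampling matrix $S_t$ of size $m$ with probabilities proportional to $\|F_t(y,:)\|^2$. Read $S_t^TX^{(t)}E_t$.
3. Moving upward, build the bases of these nodes from
$$B_t=W_t^TF_t(S_t^TF_t)^\dagger S_t^TX^{(t)}E_t.$$

If the root is in $\mathbb T^\circ$, return $\mathrm{vec}(\widehat{\mathcal X})=W_{[d]}B_{[d]}$. Otherwise, let $u,v$ be its children. Draw $E_u,E_v$ in advance and read $H=E_v^TX^{(u)}E_u$ in the first round. Set $C_u=W_uB_u$, $C_v=W_vB_v$, and
$$\Gamma=\big(\tfrac14C_u^TC_u-H^TH\big)_+,\qquad \Phi=C_u(H^TH+\Gamma)^\dagger H^T, \tag{4.1}$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. Return as $\widehat X^{(u)}$ a best rank-$r$ approximation of $\Phi C_v^T$.

The last step is a regularized skeleton decomposition in the spirit of [4], with the regularization determined by the data. It can be carried out on the matrices $B_u,B_v,H$ alone.

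### 4.2. Error bounds

We begin with the root step.

**Lemma 4.2.** Let $A=V_vV_v^TAV_uV_u^T$, and let $E_u,E_v$ be good for $V_u,V_v$, respectively. Put
$$e_1=\|C_u-AE_u\|,\qquad e_2=\|C_v^T-E_v^TA\|,\qquad e_3=\|H-E_v^TAE_u\|.$$
Then $\|\Phi C_v^T-A\|\le4e_1+2e_2+6e_3$.

*Proof.* The matrix $K=H^TH+\Gamma$ dominates each of $C_u^TC_u/4$, $H^TH$, and $\Gamma$. Consequently,
$$\|\Phi\|_2\le2,\qquad \|C_u-\Phi H\|^2=\|C_uK^\dagger\Gamma\|^2\le4\operatorname{tr}\Gamma.$$

Let $\Phi_0=V_v(E_v^TV_v)^\dagger$, so that $\|\Phi_0\|_2\le\sqrt2$ and $\Phi_0E_v^TA=A$. The matrix $N=C_u-\Phi_0H$ satisfies $\|N\|\le e_1+\sqrt2e_3$ and $C_u^TC_u\preceq4H^TH+2N^TN$. Monotonicity of eigenvalues gives $\operatorname{tr}\Gamma\le\|N\|^2/2$. Hence $\|C_u-\Phi H\|\le\sqrt2e_1+2e_3$. Finally, by (2.3),
$$\|\Phi C_v^T-A\|\le2e_2+\sqrt2\,\|(\Phi E_v^TA-A)E_u\|\le2e_2+\sqrt2\big((1+\sqrt2)e_1+4e_3\big).\qquad∎$$

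**Theorem 4.3.** Run Algorithm 2 with
$$s\ge7M\log(4dr/\delta),\qquad m\ge w\max\{256d,\ 7\log(4dw/\delta)\}.$$
It reads at most $2dms+s^2$ entries in $R$ rounds and returns a tensor of hierarchical rank at most $r$. For every $\mathcal X$, there is an event $\mathfrak B$ of probability at least $1-\delta$ such that
$$\Big(\mathbb E\big[1_{\mathfrak B}\|\mathcal X-\widehat{\mathcal X}\|^2\big]\Big)^{1/2}\le100\,\eta(\mathcal X).$$

*Proof.* Write $\eta=\eta(\mathcal X)$ and let $V_t$ attain $\eta_t(\mathcal X)$. Let $\mathfrak B_t$ be the event that, at all nodes $u\subseteq t$, the matrix $S_u$ is good for $F_u$ and, if $u\neq[d]$, the matrix $E_u$ is good for $V_u$. By (2.4), $\mathfrak B=\bigcap_{t\in\mathbb T^\circ}\mathfrak B_t$ has probability at least $1-\delta$. Define
$$a=\sum_{t\ne[d]}\mathbb E\big[1_{\mathfrak B_t}\|(\Pi_t-P_t)\mathcal X\|^2\big],\qquad b_t=\mathbb E\big[1_{\mathfrak B_t}\|B_t-W_t^TX^{(t)}E_t\|^2\big].$$

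Condition on the samples of the strict descendants of $t$, and put $N=(I-F_tF_t^T)X^{(t)}E_t$. We have $\operatorname{Range}(W_t)\subseteq\operatorname{Range}(F_t)$. Thus, when $S_t$ is good,
$$\|B_t-W_t^TX^{(t)}E_t\|\le2\|F_t^TS_tS_t^TN\|.$$
Given $E_t$, the last matrix is an average of $m$ independent terms with mean $F_t^TN=0$ and second moment at most $w\|N\|^2$. Also, $\mathbb E\|N\|^2\le\|(I-\Pi_t)\mathcal X\|^2$. Hence (2.1) gives $b_t\le4wa/m\le a/(64d)$.

Lemma 2.3 now yields $a\le17\eta^2+a/2$, so $a\le34\eta^2$. It follows that, for $t\in\mathbb T^\circ$,
$$\mathbb E\big[1_{\mathfrak B}\|W_tB_t-X^{(t)}E_t\|^2\big]\le a+b_t\le35\eta^2. \tag{4.2}$$
This proves the theorem when the root is in $\mathbb T^\circ$.

Otherwise, apply Lemma 4.2 to $A=V_vV_v^TX^{(u)}V_uV_u^T$, which satisfies $\|X^{(u)}-A\|\le\eta$. By (4.2), the root mean squares of $1_{\mathfrak B}e_1$, $1_{\mathfrak B}e_2$, and $e_3$ are at most $7\eta$, $7\eta$, and $\eta$. Truncation to rank $r$ at most doubles the distance to $A$. The total is at most $2\cdot48\eta+\eta$.

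The truncated matrix has its columns in $\operatorname{Range}(W_u)$ and its rows in $\operatorname{Range}(W_v)$. This gives the bound on the hierarchical rank. ∎

Under (H), the error is $O(\sqrt d)\,\|\mathcal X-\mathcal X^\star\|$ for every tree and every $R$. This is the same order as for the hierarchical SVD of the full tensor [8].

## 5. Lower bounds

We show that the width is an obstacle for every algorithm. We hide sparse patterns in the column spaces, so that the patterns of a node are hard to find before those of its descendants are known. The argument follows the round-by-round reasoning of pointer chasing [15] and of adaptivity lower bounds [1]. The main difficulty is to keep all row spaces incoherent while the rank stays independent of $d$.

### 5.1. A family of low-coherence tensors

Fix an integer $k\ge1$, and put $q=k^2$ and $r_k=k^2+4k+2$. Assume $r_k\le n$. Fix also an integer $\nu$ with $q\le\nu\le n$ and a node $t_*\in\mathbb T^\circ$.

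Draw the following variables independently and uniformly:

- for each leaf $\{j\}\subseteq t_*$, a value $\xi_j\in\mathbb Z_\nu$, which *belongs to* that leaf;
- for each node $u\subsetneq t_*$, a shift $\theta_u\in\mathbb Z_q$, which *belongs to* the parent of $u$.

For $c\in\{0,\dots,q-1\}$, define the patterns
$$z_{\{j\},c}(x_j)=1[x_j\equiv\xi_j+c\bmod\nu],\qquad z_{t,c}(x_t)=\prod_{u\text{ child of }t}z_{u,(c+\theta_u)\bmod q}(x_u).$$
Each $z_{t,c}$ prescribes one residue at every mode in $t$, and different values of $c$ prescribe different residues at every mode. It depends only on variables belonging to nodes contained in $t$.

From the discrete cosine basis, choose $4k+1$ functions $\rho,\sigma_a,\sigma_a',\tau_a,\tau_a'$ on $[n]$, with $a\in[k]$. Under the uniform distribution they are orthonormal, have mean zero, and are bounded by $\sqrt2$. Fix a bijection $c\mapsto(a(c),b(c))\in[k]^2$.

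Read mode numbers cyclically. For $t=\{i,\dots,j\}$, write $t^-=i-1$ and $t^+=j+1$. With $\alpha=1/(20dk)$, set
$$\begin{aligned}\mathcal Y_\pm(x)={}&\rho(x_1)+\rho(x_d)+\alpha\sum_{l=1}^d\sum_{a=1}^k\big(\sigma_a(x_l)\sigma_a'(x_{l+1})+\tau_a'(x_l)\tau_a(x_{l+1})\big)\\&+\alpha\sum_{t\subsetneq t_*}32^{-|t|}\sum_c\sigma_{a(c)}(x_{t^-})\,z_{t,c}(x_t)\,\tau_{b(c)}(x_{t^+})\ \pm\ \alpha\,32^{-|t_*|}z_{t_*,0}(x_{t_*}).\end{aligned} \tag{5.1}$$
We call the terms on the second line *pattern terms*. At every point, the absolute values of all the terms containing $\alpha$ add up to at most $\alpha(4dk+d/8)\le1/4$.

**Lemma 5.1.** For every choice of the hidden variables, $\mathcal Y_\pm\in\mathfrak C(r_k,25r_k)$.

*Proof.* Two nodes are complementary only if they are the two children of the root. Since $t_*\in\mathbb T^\circ$, the complement of a node $t\subsetneq t_*$ is therefore not a node. It follows that $t^-\ne t^+$, and that no node disjoint from $t$ contains both $t^-$ and $t^+$.

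Fix a node $u=\{i,\dots,j\}\ne[d]$. We sort the terms of (5.1) into four groups, and so obtain functions of the indices outside $u$ whose span contains the row space.

*(i)* Take the terms depending only on $x_u$, the pattern terms with $t\subsetneq u$, and the terms $\sigma_a(x_{u^-})\sigma_a'(x_i)$ and $\tau_a'(x_j)\tau_a(x_{u^+})$. If $t\subsetneq u$, at most one of $t^\pm$ lies outside $u$. Each of these terms is thus a function of $x_u$ times one of the $2k+1$ functions
$$1,\qquad\sigma_a(x_{u^-}),\qquad\tau_a(x_{u^+}).$$

*(ii)* If $u\subsetneq t_*$, take the pattern terms with $t\supseteq u$. Each factors through some $z_{u,c}(x_u)$. The coefficient of $z_{u,c}$, divided by $\alpha32^{-|u|}$, is
$$\sigma_{a(c)}(x_{u^-})\tau_{b(c)}(x_{u^+})+\text{a perturbation}.$$
At a given point outside $u$, each strict ancestor of $u$ contributes to at most one $c$. The vector of these $k^2$ perturbations therefore has norm at most $2\sum_{l\ge1}32^{-l}=2/31$ at every point.

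*(iii)* Take the terms $\sigma_a(x_j)\sigma_a'(x_{u^+})$ and $\tau_a'(x_{u^-})\tau_a(x_i)$, together with the pattern terms that have $t\cap u=\emptyset$ and involve an index in $u$. For the latter, exactly one of $t^-=j$ and $t^+=i$ holds. After division by $\alpha$, the coefficients of $\sigma_a(x_j)$ and $\tau_a(x_i)$ are perturbations of the $2k$ functions
$$\sigma_a'(x_{u^+}),\qquad\tau_a'(x_{u^-}).$$
The nodes with $t^-=j$ have distinct sizes, and each has at most one nonzero pattern at a given point. The same holds for the nodes with $t^+=i$. These perturbations have joint norm at most $2\sqrt2/31$ at every point.

*(iv)* The remaining terms do not involve $x_u$. The set $\{1,d\}\setminus u$ is nonempty. Let $\bar\rho$ be the sum of $\rho(x_l)$ over this set, scaled to have mean square one. The sum of the remaining terms is a multiple of a function that differs from $\bar\rho$ by at most $1/4$.

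The row space thus lies in the span of the components of a vector function $g+h$ with at most $r_k$ components. The components of $g$ are orthonormal and bounded by $2$. This also holds when $u^-=u^+$, since group (ii) is then absent. Moreover, $\|h\|\le1/2$ at every point.

For a unit vector $v$, the function $v^T(g+h)$ has root mean square at least $1/2$ and absolute value at most $2\sqrt{r_k}+1/2$. The coherence of the span is therefore at most $25r_k$. ∎

### 5.2. Bounds on entries and rounds

**Theorem 5.2.** Let
$$\varepsilon_*=\frac{(2048\,\nu)^{-|t_*|/2}}{40dk}.$$
Suppose that an $R$-round algorithm reads at most $Q$ entries. Suppose also that, for every $\mathcal X\in\mathfrak C(r_k,25r_k)$, it returns with probability at least $2/3$ a tensor $\widehat{\mathcal X}$, of any rank, with $\|\mathcal X-\widehat{\mathcal X}\|\le\varepsilon_*\|\mathcal X\|$. Then
$$Q>\frac{w_R(t_*;\nu,q)}{8dq}.$$

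*Proof.* The support of $z_{t_*,0}$ has density at least $(2\nu)^{-|t_*|}$. Hence $\|\mathcal Y_+-\mathcal Y_-\|\ge4\varepsilon_*n^{d/2}$, while $\|\mathcal Y_\pm\|<2n^{d/2}$. No output is acceptable for both signs.

Put $w=w_R(t_*;\nu,q)$, and compute volumes with $(\nu,q)$ in place of $(n,r)$. Starting from $\mathbb K_0=\emptyset$, obtain $\mathbb K_h$ by adding to $\mathbb K_{h-1}$ every other node $t\subseteq t_*$ with $\operatorname{vol}(t\mid\mathbb K_{h-1})<w$. Volumes are monotone in $t$, so these sets are closed under taking descendants. By the definition of $w$, we have $t_*\notin\mathbb K_R$.

Fix the algorithm's random choices. We may assume that it respects its limits on entries and rounds whatever answers it receives. Define an *ideal run* by answering round $h$ with (5.1), keeping only the pattern terms of nodes in $\mathbb K_h$. This run does not depend on the sign. Its requests in round $h$ depend only on variables belonging to $\mathbb K_{h-1}$.

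Let $x$ be such a request. Let $t\subseteq t_*$ lie outside $\mathbb K_h$, and fix $c$. Expand $z_{t,c}(x_t)$ as a product over the inputs of $t$ relative to $\mathbb K_{h-1}$. Condition on all the hidden variables except $\theta_u$ for the inputs $u\in\mathbb K_{h-1}$ and $\xi_j$ for the other inputs. None of the free variables belongs to $\mathbb K_{h-1}$, so $x$ is now fixed and the factors are independent.

A factor of the first kind is nonzero with probability at most $1/q$, because the $q$ patterns of a node have disjoint supports. A factor of the second kind is nonzero with probability $1/\nu$. Therefore
$$\mathbb P[z_{t,c}(x_t)\ne0]\le1/\operatorname{vol}(t\mid\mathbb K_{h-1})\le1/w.$$

Assume $Q\le w/(8dq)$. By a union bound over requests, nodes, and patterns, every omitted term vanishes at its request with probability at least $3/4$. In that case, induction on the rounds shows that the runs on $\mathcal Y_+$ and $\mathcal Y_-$ both coincide with the ideal run.

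With a uniformly random sign, the success probability is then at most $1/4+3/8<2/3$. Averaging over the algorithm's random choices and using Lemma 5.1 gives a contradiction. ∎

We now combine the upper and lower bounds. Let $Q_R$ be the least number of entries with which an $R$-round algorithm achieves $\|\mathcal X-\widehat{\mathcal X}\|\le300\,\eta(\mathcal X)$ with probability at least $2/3$, for every $\mathcal X$.

**Corollary 5.3.** Let $14\le r\le n$ and $M\ge25r$. Put $q=(\lfloor\sqrt{r+2}\rfloor-2)^2=r-O(\sqrt r)$. For every tree and every $R$,
$$\frac{w_R(\mathbb T;n,q)}{8dr}\le Q_R\le C\,d^2M^2\log^2(dn)\;w_R(\mathbb T;n,r),$$
where $C$ is an absolute constant. The lower bound holds with any finite factor in place of $300$.

*Proof.* For the upper bound, use Theorem 4.3 with $\delta=1/6$, Markov's inequality, and $w\le n^d$. For the lower bound, the algorithm must recover every tensor in $\mathfrak C(r,M)$ exactly with probability at least $2/3$. Apply Theorem 5.2 with $k=\sqrt q$, $\nu=n$, and a maximal node of $\mathbb T^\circ$ of largest width. ∎

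The two widths are close, since $w_R(\mathbb T;n,q)\ge w_R(\mathbb T;n,r)^{\log q/\log r}$. We next evaluate them for the standard trees. In every case, $w_1=\max_{t\in\mathbb T^\circ}n^{|t|}$.

*Tucker tree.* The root always has $d$ inputs, and a leaf has volume $n$. Hence $w_R=\max\{n,r^d\}$ for $R\ge2$.

*Balanced tree.* If every node has at most $g$ inputs when it is scheduled, then the nodes of $\mathbb K_h$ have at most $g^h$ modes. Conversely, we can advance $\lceil(\log_2d)/R\rceil$ levels per round. Therefore
$$r^{(d/2)^{1/R}}\le w_R\le n^{2d^{1/R}}.$$

*Linear tree.* If the longest scheduled prefix grows by $g$ modes in a round, that prefix has at least $g$ inputs. Thus $w_R([j];n,r)\ge r^{j/R}$. Taking equal steps gives
$$r^{(d-1)/R}\le w_R\le n^{d/R+2}.$$

These estimates give the table in section 1. With $k=1$, Theorem 5.2 also shows that, already at rank $7$, one round requires $n^d/(8d)$ entries for the Tucker tree and $n^{d/2}/(8d)$ for the balanced tree. Up to a factor $O(d)$, a one-round quasi-optimal method can therefore avoid neither the full pass for the Tucker core nor the cost of the long H-Tucker fibers in [12].

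Our last result shows that the convergence rate of Algorithm 1 is optimal for tensor trains.

**Corollary 5.4.** Fix $14\le r\le n$ and $M\ge25r$, and consider the linear tree. There is a constant $c$ such that the following holds for $Q\ge d^c$ and $0<\varepsilon\le1/2$. The least number of rounds in which $Q$ entries yield relative error $\varepsilon$ on $\mathfrak C(r,M)$, with probability at least $2/3$, is
$$\Theta\Big(1+\frac{\min\{d,\log(1/\varepsilon)\}}{\log Q}\Big).$$
All constants depend only on $n,r,M$.

*Proof.* For the lower bound, take $k=2$, $\nu=q=4$, and $g=\lceil\log_4(32dQ)\rceil$. If $Rg<d$, choose $t_*=[Rg]$. Its width is at least $4^g\ge8dqQ$. Theorem 5.2 then forces
$$\varepsilon>\frac{8192^{-Rg/2}}{80d}\ge(128dQ)^{-5R}.$$
Otherwise $R\ge d/g$. In both cases,
$$R\ge\frac{\min\{d,\log(1/\varepsilon)\}}{5\log(128dQ)}.$$

For the upper bound, take $\delta=1/6$. If $\log(1/\varepsilon)\le d$, use Theorem 3.2 and Markov's inequality with $\mathcal Y=\mathcal X$, $\gamma=Q^{-1/20}$, and $R=\lceil20\log(3/\varepsilon)/\log Q\rceil$. Otherwise, use Theorem 4.3 with $R=\lceil2d\log n/\log Q\rceil$. Each choice reads $\mathrm{poly}(d)\sqrt Q$ entries, which is at most $Q$ when $c$ is large enough. ∎

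## 6. Conclusions

When the row spaces have low coherence, all the nodes of a binary dimension tree can sample in parallel at polynomial cost, and the error decreases geometrically with the number of rounds. A quasi-optimal bound with no additive term has a cost governed by the width of the tree. With polynomially many entries, it takes about $\log d/\log\log d$ rounds for a balanced tree and order $d/\log d$ rounds for a tensor train.

The results have some limitations. The polynomial in Theorem 3.2 is large, and we make no claim about practical running times. We count rounds of access to the tensor, while the small computations between rounds still follow the order of the tree. The coherence $M$ may itself grow with $d$ in some applications. Finally, Corollary 5.4 determines the joint dependence on accuracy and rounds only for the linear tree. For the balanced tree, Theorem 5.2 leaves room for faster than geometric convergence, and we do not know whether it can be attained.
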